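\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\aset}{\mathcal{A}}
\newcommand{\sset}{\mathcal{S}}
\newcommand{\KL}{\mathrm{KL}}

\title{Predictions of Predictions for Skill Transfer:\\ How Deep Must the Hierarchy Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Outcome-Predictive State Representations (OPSRs) describe a state by the expected outcomes of action sequences. They support optimal transfer between plannable tasks, but can fail elsewhere. A natural remedy is to stack them, so that each level predicts the outcomes of skills that read the level below. We determine how many levels this takes. With $A$ actions and effective horizon $H=1/(1-\gamma)$, one abstract policy has normalized loss at most $\varepsilon$ in every task once there are $(1+o(1))\,H\log(e/\varepsilon)/\log_A H$ levels. With fewer than $(1-o(1))\,H\log(1/\varepsilon)/\log_A H$ levels, no agent does. Each level is therefore worth $\log_A H$ steps of lookahead, whereas the standard bounds from bisimulation and policy iteration credit it with one step. The policy that attains this rate comes from a new way to shrink the residual of a soft Bellman equation. For every fixed number of levels we also find the exact exponent relating the value that can be guaranteed to the optimal value.
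\end{abstract}

\section{Introduction}
\label{sec:intro}
Much of everyday foresight concerns our own later foresight. A hiker may climb a ridge that brings her no closer to the hut, because from the top she will be able to tell where each path leads. No fixed list of turns explains why the climb is worthwhile. Her reason is a prediction about what she will achieve by acting on predictions she has yet to make.

\citet{Vereecken2026} represent a state by predictions of the simplest kind, namely the expected \emph{outcomes} of fixed action sequences. This Outcome-Predictive State Representation (OPSR) means the same thing in every task of a domain, so behavior expressed in terms of it can be transferred. Their optimality guarantee covers \emph{plannable} tasks, in which reacting to the state brings no advantage, and they give an example of failure outside this class. They close by proposing higher-level OPSRs in which options take the place of actions. This raises a question: \emph{how many levels does it take before transfer no longer depends on plannability?}

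A first answer comes from policy iteration. Each level suffices for one improvement step, so $H\log(1/\varepsilon)$ levels give normalized loss $\varepsilon$. The same bound holds if each level looks only one step ahead, so it gives no credit to long-range predictions. We show that their worth is a factor of $\log_A H$, with asymptotically exact constant.

We first define the hierarchy and the depth it needs (Section~\ref{sec:framework}). We then build tasks in which each level advances the agent by only about $\log_A H$ steps, and use them to settle the case of a fixed number of levels (Section~\ref{sec:limits}). Our main contribution is a single skill that advances at this pace in \emph{every} task (Section~\ref{sec:skills}), which determines the depth (Theorem~\ref{thm:main}). Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:conclusion} lists what remains open. All proofs are in Appendix~\ref{app:proofs}.

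\section{General Framework}
\label{sec:framework}

\subsection{Tasks and Outcomes}
Fix an action set $\aset$ of size $A\ge2$ and a discount factor $\gamma\in(0,1)$, and let $H=1/(1-\gamma)$. Logarithms without a base are natural.

\begin{definition}[task]
A \emph{task} is a finite MDP $\langle\sset,\aset,p,r\rangle$ with a vector-valued outcome function $\sigma(s,a,s')$ such that
\[
r(s,a)=\sum_{s'}p(s'\mid s,a)\,\sigma(s,a,s')^\top w\in[0,1].
\]
The reward weights $w\ne0$ are shared by all tasks. One coordinate of $\sigma$, the \emph{marker}, has weight zero and indicates whether $a$ equals a fixed action $a^\circ$.
\end{definition}

The marker is a non-necessary outcome in the sense of \citet{Vereecken2026}. It can always be added, since an agent knows its own actions. We write $v_\pi$ for the discounted value of a behavior $\pi$ and $v^*$ for the optimal value. Both lie in $[0,H]$. A \emph{plan} is a fixed action sequence.

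\subsection{A Hierarchy of Representations}
A \emph{history} is a sequence $\eta=(s_0,a_0,\dots,s_t)$. Its \emph{view} under a state abstraction $\phi$ is $(\phi(s_0),a_0,\dots,\phi(s_t))$.

\begin{definition}[hierarchical OPSR]
The abstraction $\phi_0$ is constant. A \emph{level-$j$ skill} maps views under $\phi_j$ to distributions over actions. The abstraction $\phi_{j+1}(s)$ lists, for every level-$j$ skill and every time $t$, the expected outcome at time $t$ when that skill is started in $s$.
\end{definition}

Level-$0$ skills are randomized plans, so $\phi_1$ is the OPSR of unbounded horizon. Level-$j$ skills include all sequences of options whose control and termination policies read $\phi_j$. Like the OPSR, each $\phi_j$ is built within a single task and yet can be compared across tasks. Following \citet{Vereecken2026}, we take all predictions to be exact.

We will often compute with predictions. A \emph{level-$j$ function} is a bounded real function of histories, or of history--action pairs, which is defined across all tasks and depends on the history only through its view under $\phi_j$. For example, $r$ has level $1$. For a history $\eta$ ending in $s$ we write
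\[
(Pf)(\eta,a)=\sum_{s'}p(s'\mid s,a)\,f(\eta,a,s').
\]

\begin{proposition}[one level per prediction]
\label{prop:closure}
Let $j\ge1$.
\begin{enumerate}
\item $\phi_{j+1}(s)$ carries the same information as the distributions of the $\phi_j$-views generated from $s$ by all plans. In particular, $\phi_{j+1}$ is finer than $\phi_j$.
\item If a function $f$ of histories has level $j$, then $Pf$ has level $j+1$.
\item If a skill $\mu$ and a function $f$ of history--action pairs have level $j$, then the value and action-value functions of $\mu$ for the reward $f$ have level $j+1$.
\end{enumerate}
\end{proposition}

\subsection{Transfer Through the Hierarchy}
An \emph{abstract policy} on $\phi_j$ is a level-$j$ skill that reads only the current abstract state. It yields a derived policy in every task. Skills with memory are more convenient to construct, and the memory can be removed at a small price.

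\begin{proposition}[removing memory]
\label{prop:memory}
For every $j\ge1$ there is a deterministic abstract policy on $\phi_{j+2}$ whose value, in every state of every task, is at least that of every level-$j$ skill.
\end{proposition}

\begin{definition}[transfer depth]
For $\varepsilon\in(0,1)$, the \emph{transfer depth} $J(\varepsilon)$ is the least $j$ for which some abstract policy $\pi$ on $\phi_j$ satisfies
\[
v^*(s)-v_\pi(s)\le\varepsilon H
\]
in every state of every task.
\end{definition}

If we admitted only tasks in which some plan attains $v^*$ from each state, one level would suffice: the agent reads a best plan off $\phi_1$ and takes its first action. The transfer depth thus measures the cost of giving up plannability.

\section{The Limits of a Hierarchy}
\label{sec:limits}

\subsection{A Domain of Nested Locks}
To an agent that has to guess, a combination lock is indistinguishable from a lottery with the same odds. We nest this observation.

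\begin{example}[nested locks]
\label{ex:locks}
Fix a block length $n\ge1$. The task consists of blocks $1,2,\dots$, as many as we need, which are traversed in decreasing order. Block $i$ is entered through one of two distributions over states, a genuine one $G_i$ or a fake one $F_i$. We let $G_0$ be an absorbing state with reward $1$ and $F_0$ an absorbing state with reward $0$. Outside $G_0$, all outcomes but the marker vanish.

For each $k\in\{1,\dots,n\}$, block $i$ has the following states with $k$ steps to go.
\begin{itemize}
\item $\mathrm{pass}(i,k)$. Every action leads to $\mathrm{pass}(i,k-1)$, or to $G_{i-1}$ if $k=1$.
\item $\mathrm{fail}(i,k)$. Every action leads to $\mathrm{fail}(i,k-1)$, or to $F_{i-1}$ if $k=1$.
\item $\mathrm{lock}(i,k,c)$ for $c\in\aset$. Action $c$ leads to $\mathrm{lock}(i,k-1,c')$ with a fresh uniform $c'$, or to $G_{i-1}$ if $k=1$. Every other action acts as in $\mathrm{fail}(i,k)$.
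\end{itemize}
The distribution $G_i$ is $\mathrm{lock}(i,n,c)$ with uniform $c$. The distribution $F_i$ is $\mathrm{pass}(i,n)$ with probability $A^{-n}$ and $\mathrm{fail}(i,n)$ otherwise.
\end{example}

An agent that sees the ground state opens every lock. An agent that sees the hierarchy needs a further level for each block.

\begin{lemma}
\label{lem:locks}
In Example~\ref{ex:locks}, if $i>j$, then all states of block $i$ with the same number of steps to go share their abstraction $\phi_j$.
\end{lemma}

\begin{theorem}[limits of $j$ levels]
\label{thm:lower}
For every $j\ge0$, $n\ge1$ and level-$j$ skill $\mu$, there is a state $s$ in Example~\ref{ex:locks} with $v^*(s)=H\gamma^{n(j+1)}$ and
\[
v^*(s)-v_\mu(s)\ \ge\ H\big(\gamma^n(1-A^{-n})\big)^{j+1}.
\]
\end{theorem}

The skill may have memory and may be designed for this very task. The two factors in the bound pull in opposite directions. Long blocks postpone the reward, while short blocks let the agent win one of the lotteries. They balance near $n=\log_A H$.

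\subsection{Shallow Hierarchies}
For a fixed number of levels, nested locks are the worst case up to a constant factor. Let $\pi_0$ be the uniform policy, and let $v_i$ and $q_i$ be the value and action-value functions of $\pi_i$. Apply the reward-weighted update
\[
\pi_{i+1}(a\mid s)=\pi_i(a\mid s)\,q_i(s,a)/v_i(s),
\]
leaving the policy unchanged where $v_i(s)=0$. Then $\pi_j$ is an abstract policy on $\phi_j$.

\begin{theorem}[exact exponent at each level]
\label{thm:shallow}
Let $j\ge1$ and
\[
\kappa=1+\frac{\log A}{(j+1)\log(1/\gamma)}.
\]
In every state of every task,
\[
\frac{v_{\pi_j}(s)}{H}\ \ge\ \frac{A^{-1/(j+1)}}{\kappa}\left(\frac{v^*(s)}{H}\right)^{\kappa}.
\]
Conversely, for every level-$j$ skill $\mu$ there are tasks and states with arbitrarily small $v^*(s)>0$ and $v_\mu(s)/H\le(j+1)\,(v^*(s)/H)^\kappa$.
\end{theorem}

This guarantee approaches optimality only once $j$ is large compared to $H\log A$. To match Theorem~\ref{thm:lower} for deep hierarchies we need a different skill.

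\section{Skills That Use the Whole Hierarchy}
\label{sec:skills}

In Example~\ref{ex:locks}, each level reveals a faint signal, of relative size about $1/H$, that singles out the right action. An agent has to react strongly to such signals. In a general task, however, following them may lead it away from value that it has already secured. We keep track of secured value through an approximate soft Bellman equation.

\subsection{Certificates}
For a function $q$ of history--action pairs and a temperature $h>0$, define
\[
\bar q(\eta)=h\log\sum_a\exp\big(q(\eta,a)/h\big),
\qquad
\mu(a\mid\eta)=\exp\big((q(\eta,a)-\bar q(\eta))/h\big).
\]

\begin{definition}[certificate]
A \emph{level-$j$ certificate} is a triple $(q,h,B)$ in which $q$ is a level-$j$ function whose \emph{residual}
\[
\rho=r+\gamma P\bar q-q
\]
lies in $[0,B]$ at every history--action pair of every task. Its \emph{width} is $B+h\log A$, and its \emph{skill} is the $\mu$ above.
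\end{definition}

\begin{proposition}[certificates bound the loss]
\label{prop:certificate}
Let $(q,h,B)$ be a certificate of width $\Lambda$ with skill $\mu$.
\begin{enumerate}
\item $v^*(s)-v_\mu(s)\le\Lambda H$ in every state of every task.
\item For every $h'\in(0,h]$ there is a certificate with temperature $h'$ and with the same level and width.
\end{enumerate}
\end{proposition}

Cooling is thus free, and all progress must come from reducing $B$.

\subsection{Shrinking the Residual}
The correction that would remove the residual altogether solves another control problem, and is not available after a few levels. We settle for a lower and an upper estimate of a partial correction.

\begin{definition}[bracket]
Consider a certificate with skill $\mu$, and put $f=\rho/h$. Let $\psi$ be a function on $[0,\infty)$ such that $\psi(0)=0$ and $z-\psi(z)$ is nondecreasing. A \emph{$\psi$-bracket} is a pair of functions $L\le U$, each defined both on histories and on history--action pairs, such that at every history
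\begin{equation}
\label{eq:action}
\log\sum_a\mu(a\mid\eta)e^{L(\eta,a)}\le L(\eta),
\qquad
U(\eta)\le\log\sum_a\mu(a\mid\eta)e^{U(\eta,a)},
\end{equation}
and at every history--action pair
\begin{equation}
\label{eq:nature}
\psi(f)+\gamma PL\le L,
\qquad
U=f+\gamma PU.
\end{equation}
\end{definition}

\begin{lemma}[from a bracket to a certificate]
\label{lem:bracket}
Suppose that a level-$j$ certificate $(q,h,B)$, with $j\ge1$, has a $\psi$-bracket of level $k>j$. Then there is a level-$(k+1)$ certificate $(q',h,B-h\psi(B/h))$.
\end{lemma}

The proof carries a number between $L$ and $U$ forward along the history. Whatever this number is now, \eqref{eq:action} and \eqref{eq:nature} allow it to be split among the possible continuations so that it remains between $L$ and $U$. This forward recursion needs memory but only one further level, whereas a backward recursion would use a level at every time step.

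\begin{example}
\label{ex:simple}
Let $y$ denote the value and action-value functions of $\mu$ for the reward $f$. By Jensen's inequality, $L=\log(1+y)$ and $U=y$ form a bracket with $\psi(z)=H^{-1}\log(1+Hz)$. If $B=h\log A$, then three levels reduce the width by the fraction $\log(1+H\log A)/(2H\log A)$. This already has the order $(\log_A H)/H$.
\end{example}

To obtain the right constant, we need to gain one such logarithm from nearly every level. We do so by evaluating a batch of $b$ skills before invoking Lemma~\ref{lem:bracket}.

\begin{lemma}[a batch of predictions]
\label{lem:batch}
Let $(q,h,B)$ be a level-$j$ certificate with $j\ge1$. Let $b\ge2$ be an integer, and let $m\ge b^3\big(3+b\log(1+HB/h)\big)$. Then the certificate has a $\psi$-bracket of level $j+b+1$ with
\[
\psi(z)=\frac{b-1}{H}\log\Big(1+\frac{Hz}{m}\Big).
\]
\end{lemma}

\subsection{The Depth of the Hierarchy}
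Alternating between shrinking the residual and cooling gives our main result.

\begin{theorem}[transfer depth]
\label{thm:main}
For an integer $b\ge2$, put
\[
m=b^3\big(3+b\log(1+H\log A)\big),
\qquad
g=\frac{b-1}{H\log A}\log\Big(1+\frac{H\log A}{bm}\Big).
\]
For every $\varepsilon\in(0,1)$,
\[
\frac{\log(1/\varepsilon)}{(\lceil\log_A H\rceil+1)\log(1/\gamma)}-1
\ \le\ J(\varepsilon)\ \le\
3+(b+2)\left(2+\frac{1+(1+\frac1b)\log\frac{1+1/b}{\varepsilon}}{g}\right).
\]
In particular, for fixed $A$ and $H\to\infty$, uniformly in $\varepsilon\le1/2$,
\begin{equation}
\label{eq:main}
(1-o(1))\,\frac{H}{\log_A H}\log\frac1\varepsilon
\ \le\ J(\varepsilon)\ \le\
(1+o(1))\,\frac{H}{\log_A H}\log\frac e\varepsilon .
\end{equation}
\end{theorem}

The ratio of the two bounds in \eqref{eq:main} is bounded, and it tends to $1$ if also $\varepsilon\to0$. \citet{Vereecken2026} ask that values transfer along with policies. This takes the same number of levels.

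\begin{corollary}[transfer of values]
\label{cor:values}
Let $J'(\varepsilon)$ be the least $j$ such that any two states of any two tasks that share $\phi_j$ have optimal values within $\varepsilon H$ of each other. Then $J'(\varepsilon)$ also satisfies \eqref{eq:main}.
\end{corollary}

\section{Discussion of Related Work}
\label{sec:related}

\paragraph{State Equivalences}
\citet{Givan2003} observed that states which agree on all action sequences can differ in optimal value, and advocated bisimulation for this reason. \citet{Castro2009} compared the two notions and characterized bisimulation through trajectory equivalence. Repeatedly refining a trace equivalence is also a classical construction in concurrency theory \citep{Kanellakis1990}. By Proposition~\ref{prop:closure}, hierarchical OPSRs are an instance of it, so we claim no novelty for the construction itself. To our knowledge, the worst-case loss at its intermediate levels had not been determined.

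\paragraph{Predictions of Predictions}
Temporal-difference networks let predictions serve as targets for further predictions \citep{Sutton2005}, and \citet{Wolfe2006} use options as the tests of a predictive state representation. Closest to our question is the work of \citet{Chen2018}, who approximate optimal stopping values by nested conditional expectations whose depth does not depend on the horizon. Theorem~\ref{thm:lower} shows that the depth of our hierarchy must grow almost linearly with the horizon for general control.

\paragraph{Rates in Dynamic Programming}
The classical bound for value and policy iteration is a factor $\gamma$ per iteration \citep{Puterman1994}. \citet{Johnson2023} show that policy mirror descent attains this rate, and that it cannot do better in the worst case over tasks and initial policies. Theorem~\ref{thm:main} corresponds to a factor $\gamma^{(1+o(1))\log_A H}$ per level. Our skill is outside their family: it has memory, and it evaluates auxiliary rewards built from earlier predictions.

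\paragraph{Reward-Weighted Updates}
The update in Theorem~\ref{thm:shallow} goes back to \citet{Dayan1997}. \citet{Strupl2022} prove its global convergence. Under the name of success conditioning, \citet{Russo2026} analyzes its improvement step and \citet{Brun2026} give explicit convergence rates. Theorem~\ref{thm:shallow} shows that its $j$th iterate has the best exponent among all level-$j$ skills.

\paragraph{Sources of the Technique}
Soft Bellman equations and bounds like Proposition~\ref{prop:certificate} are standard \citep{Geist2019}. The forward recursion in Lemma~\ref{lem:bracket} borrows the idea of self-generating sets of continuation values from \citet{Abreu1990}. The telescoping product of normalizers in Theorem~\ref{thm:shallow} and Lemma~\ref{lem:batch} is familiar from Bayesian mixtures and universal portfolios \citep{Cover1991}. Lemma~\ref{lem:batch} also uses the standard comparison of relative entropy with Hellinger distance, which we reprove in the form needed.

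\section{Conclusion and Future Work}
\label{sec:conclusion}
Stacking OPSRs removes the need for plannability. One abstract policy becomes nearly optimal in all tasks at once, and in the worst case each level is worth $\log_A H$ steps of lookahead.

These results concern the information in a representation. They assume exact predictions of unbounded horizon, and they give no efficient learning algorithm. The $o(1)$ term in the upper bound decays slowly, as $\log\log H/\log H$. For fixed $\varepsilon$ we have not closed the gap between $\log(1/\varepsilon)$ and $\log(e/\varepsilon)$. It would also be useful to know how short the predictions at each level can be made before the factor $\log_A H$ is lost.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{The Hierarchy}

\begin{proof}[Proof of Proposition~\ref{prop:closure}]
For a $\phi_j$-view $x=(z_0,a_0,\dots,z_t)$, let $p_s(x)$ be the probability that the plan $(a_0,\dots,a_{t-1})$ generates $x$ from $s$. A level-$j$ skill $\mu$ generates $x$ with probability
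\begin{equation}
\label{eq:product}
p_s(x)\prod_{i<t}\mu(a_i\mid z_0,a_0,\dots,z_i),
\end{equation}
because the action probabilities are the same for all histories with view $x$.

We prove (1) by induction on $j$. By the induction hypothesis, or trivially if $j=1$, the abstraction $\phi_j$ determines $\phi_1$ and hence the expected outcome of each action. By \eqref{eq:product}, the numbers $p_s(x)$ therefore determine $\phi_{j+1}(s)$. Conversely, consider the skill that plays $a_0,\dots,a_{t-1}$ and then plays $a^\circ$ if and only if its view is $x$. Its expected marker at time $t$ is $p_s(x)$. Taking $t=0$ shows that $\phi_{j+1}$ determines $\phi_j$.

For (2) and (3), let $\eta$ end in $s$. The distribution of the future view is again given by \eqref{eq:product}, with the past view prefixed to the argument of $\mu$, and with the first action fixed where required. The expectations in question thus depend only on the $\phi_j$-view of $\eta$, on $\phi_{j+1}(s)$ and on that action.
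\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:memory}]
Let $W(s)$ be the supremum of $v_\mu(s)$ over all level-$j$ skills. It is a function of $\phi_{j+1}(s)$. By Proposition~\ref{prop:closure}, $r(s,a)+\gamma(PW)(s,a)$ is a function of $\phi_{j+2}(s)$ and $a$. Let $\pi$ maximize it, breaking ties in a fixed order.

After its first step, a level-$j$ skill continues as another level-$j$ skill. Hence $W(s)\le r(s,\pi(s))+\gamma(PW)(s,\pi(s))$ for all $s$. Iterating this inequality gives $W\le v_\pi$.
\end{proof}

\subsection{The Limits}

\begin{proof}[Proof of Lemma~\ref{lem:locks}]
A plan that enters block $i$ through $G_i$ leaves it through $G_{i-1}$ with probability $A^{-n}$, and otherwise through $F_{i-1}$. The same holds if it enters through $F_i$.

We use induction on $j$, the case $j=0$ being trivial. For $j=1$, start a plan above block $1$. It reaches $G_0$ with probability $A^{-n}$, at a time determined by the starting block and the steps to go. This determines its expected outcomes.

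For $j\ge2$, start a plan above block $j$ and consider its $\phi_{j-1}$-view. By the induction hypothesis, the part of this view in blocks $j$ and above is determined by the plan, the starting block and the steps to go. Whether block $j$ is entered through $G_j$ or $F_j$, the remainder starts from $A^{-n}G_{j-1}+(1-A^{-n})F_{j-1}$. The view therefore has the same distribution from all the states in question, and Proposition~\ref{prop:closure}(1) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Extend values to distributions by averaging. We have $v^*(G_i)=H\gamma^{ni}$, with the same value at each state in the support of $G_i$, and
\[
v^*(F_i)=\gamma^n\big(A^{-n}v^*(G_{i-1})+(1-A^{-n})v^*(F_{i-1})\big).
\]
By induction,
\begin{equation}
\label{eq:gap}
v^*(G_i)-v^*(F_i)=H\big(\gamma^n(1-A^{-n})\big)^i.
\end{equation}
Start $\mu$ from $G_{j+1}$. By Lemma~\ref{lem:locks}, the abstract states it sees in block $j+1$ are the same on every run. Each of its actions is therefore correct with probability $1/A$, given that the earlier ones were. It reaches $G_j$ with probability $A^{-n}$ and $F_j$ otherwise, so $v_\mu(G_{j+1})\le v^*(F_{j+1})$. Some state in the support of $G_{j+1}$ has a loss at least as large as the average, which is at least \eqref{eq:gap} with $i=j+1$.
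\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shallow}]
Where $v_i(s)>0$, Jensen's inequality gives
\[
\sum_a\pi_{i+1}(a\mid s)q_i(s,a)=\sum_a\pi_i(a\mid s)q_i(s,a)^2/v_i(s)\ge v_i(s).
\]
By policy improvement, $v_0\le v_1\le\cdots$. Since $\pi_{j+1}(\cdot\mid s)$ sums to one,
\[
\prod_{i=0}^jv_i(s)=\frac1A\sum_a\prod_{i=0}^jq_i(s,a).
\]
This also holds if $v_0(s)=0$, as both sides then vanish.

Let $\Gamma(s)$ and $\Gamma(s,a)$ be the geometric means of $v_0(s),\dots,v_j(s)$ and of $q_0(s,a),\dots,q_j(s,a)$, and let $\lambda=A^{-1/(j+1)}$. The identity gives $\Gamma(s)\ge\lambda\Gamma(s,a)$ for every $a$. The geometric mean is homogeneous and superadditive, so $\Gamma(s,a)\ge r(s,a)+\gamma(P\Gamma)(s,a)$. Let $r_t\in[0,1]$ be the expected reward of an optimal policy at time $t$. Iterating along that policy,
\[
v_j(s)\ge\Gamma(s)\ge\sum_{t\ge0}\gamma^t\lambda^{t+1}r_t .
\]
Put $u(z)=r_t$ for $z\in(\gamma^{t+1},\gamma^t]$, and $x=v^*(s)/H$. Then $0\le u\le1$ and $\int_0^1u=x$. On the same interval, $\lambda^t=(\gamma^t)^{\kappa-1}\ge z^{\kappa-1}$. Hence
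\[
\frac{v_j(s)}H\ge\lambda\int_0^1z^{\kappa-1}u(z)\,dz\ge\lambda\int_0^xz^{\kappa-1}\,dz=\frac{\lambda x^\kappa}{\kappa}.
\]
For the converse, Theorem~\ref{thm:lower} provides a state with $x=\gamma^{n(j+1)}$ and
\[
v_\mu(s)/H\le x\big(1-(1-A^{-n})^{j+1}\big)\le(j+1)A^{-n}x=(j+1)x^\kappa.
\]
Let $n$ grow.
\end{proof}

\subsection{Certificates and Brackets}

\begin{proof}[Proof of Proposition~\ref{prop:certificate}]
Substituting $r=\rho+q-\gamma P\bar q$ and telescoping shows that every behavior $\pi$ satisfies
\[
v_\pi(s)=\bar q(s)+\mathbb E_\pi\sum_{t\ge0}\gamma^t\big(\rho(\eta_t,a_t)+q(\eta_t,a_t)-\bar q(\eta_t)\big).
\]
Since $q\le\bar q$, we get $v^*(s)\le\bar q(s)+HB$. Under $\mu(\cdot\mid\eta)$, the mean of $q-\bar q$ is $-h$ times the entropy of $\mu(\cdot\mid\eta)$. So $v_\mu(s)\ge\bar q(s)-Hh\log A$, which proves (1).

For (2), recall that $\bar q(\eta)$ is the maximum, over distributions on $\aset$, of the mean of $q(\eta,\cdot)$ plus $h$ times the entropy. Lowering the temperature to $h'$ thus lowers $\bar q$ by an amount between $0$ and $z=(h-h')\log A$. The new residual lies in $[-z,B]$. Subtracting the constant $Hz$ from $q$ moves it into $[0,B+z]$, and $B+z+h'\log A=\Lambda$.
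\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bracket}]
We define a correction $\Delta$ with $L\le\Delta\le U$ by recursion on the length of the history. At a history consisting of one state, put $\Delta=L$.

Suppose $\Delta(\eta)$ has been defined. The continuous function
\[
\theta\longmapsto\log\sum_a\mu(a\mid\eta)\exp\big((1-\theta)L(\eta,a)+\theta U(\eta,a)\big)
\]
is at most $\Delta(\eta)$ at $\theta=0$ and at least $\Delta(\eta)$ at $\theta=1$, by \eqref{eq:action}. Take the least $\theta\in[0,1]$ at which it equals $\Delta(\eta)$, and put $\Delta(\eta,a)=(1-\theta)L(\eta,a)+\theta U(\eta,a)$ for every $a$.

Next, by \eqref{eq:nature}, there is a least $\theta'\in[0,1]$ such that, at the pair $(\eta,a)$,
\begin{equation}
\label{eq:split}
\Delta=(1-\theta')\big(\psi(f)+\gamma PL\big)+\theta'\big(f+\gamma PU\big).
\end{equation}
For every $\eta'=(\eta,a,s')$ put $\Delta(\eta')=(1-\theta')L(\eta')+\theta'U(\eta')$.

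This recursion reads only $\mu$, $f$, $L$, $U$, $PL$ and $PU$ along the history. Hence $\Delta$ has level $k+1$. Let $q'=q+h\Delta$. The choice of $\theta$ gives $\bar q'(\eta)=\bar q(\eta)+h\Delta(\eta)$. By \eqref{eq:split}, the new residual is
\[
\rho+h(\gamma P\Delta-\Delta)=h(1-\theta')\big(f-\psi(f)\big).
\]
Since $0\le f\le B/h$ and $z-\psi(z)$ is nondecreasing from $0$, it lies in $[0,B-h\psi(B/h)]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:batch}]
Let $f=\rho/h$, $Y=HB/h$ and $\alpha=1-1/b$. Since $\psi'\le(b-1)/m<1$, the function $\psi$ is admissible.

\paragraph{Construction.}
Let $\mu_0$ be the skill of the certificate and let $c_0=0$. For $i=0,\dots,b-1$, let $y_i$ be the bounded solution of
\begin{equation}
\label{eq:y}
y_i(\eta,a)=f(\eta,a)+\gamma(Py_i)(\eta,a),
\qquad
y_i(\eta)=\sum_a\mu_i(a\mid\eta)\,y_i(\eta,a)-c_i(\eta).
\end{equation}
Thus $y_i(\eta)$ is the value of $\mu_i$ for the reward $f-c_i$. Put $x_i=1+y_i/m$. At a fixed history $\eta$, write $\mathbb E_i$ for the mean over $a\sim\mu_i(\cdot\mid\eta)$, and define
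\[
\bar x_i=\mathbb E_i\,x_i(\eta,a),\qquad
Z_i=\mathbb E_i\,x_i(\eta,a)^\alpha,\qquad
D_i=\alpha\log\bar x_i-\log Z_i,
\]
\[
\mu_{i+1}(a\mid\eta)=\mu_i(a\mid\eta)\,x_i(\eta,a)^\alpha/Z_i,
\qquad
c_{i+1}=c_i+\frac mb D_i .
\]
Step 1 shows inductively that $1\le x_i\le1+Y/m$. So these quantities are well defined and bounded, and $D_i\ge0$ by Jensen's inequality. On both histories and pairs, we set
\[
L=\alpha\sum_{i=0}^{b-1}\log x_i,\qquad U=y_{b-1}.
\]
The function $f$ has level $j+1$. By Proposition~\ref{prop:closure} and induction, $y_i$, $\mu_{i+1}$ and $c_{i+1}$ have level $j+2+i$. Hence $L$ and $U$ have level $j+b+1$.

\paragraph{Step 1: $0\le y_0\le\dots\le y_{b-1}\le Y$.}
The outer bounds follow from $0\le f\le Y/H$, $c_0=0$ and $c_i\ge0$. Suppose that $y_i\ge0$. By Jensen's inequality and $\bar x_i\ge1$,
\[
\mathbb E_{i+1}\,x_i(\eta,a)=\frac{\mathbb E_i\,x_i(\eta,a)^{1+\alpha}}{Z_i}\ge\frac{\bar x_i^{1+\alpha}}{Z_i}=\bar x_ie^{D_i}\ge\bar x_i+D_i .
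\]
Therefore
\[
\mathbb E_{i+1}\,y_i(\eta,a)-c_{i+1}(\eta)\ge y_i(\eta)+mD_i-\frac mbD_i\ge y_i(\eta).
\]
The left side is the result of applying to $y_i$ the monotone contraction whose fixed point is $y_{i+1}$. Iterating that contraction gives $y_{i+1}\ge y_i$. As a consequence, $L\le(b/m)\,U\le U$.

\paragraph{Step 2: the conditions \eqref{eq:nature}.}
The equation for $U$ is part of \eqref{eq:y}. Also by \eqref{eq:y}, at every pair,
\[
x_i=(1-\gamma)(1+Hf/m)+\gamma Px_i .
\]
Concavity gives $\log x_i\ge H^{-1}\log(1+Hf/m)+\gamma P\log x_i$. We sum over $i$ and multiply by $\alpha$. Since $\alpha b=b-1$, we obtain $L\ge\psi(f)+\gamma PL$.

\paragraph{Step 3: the condition \eqref{eq:action} for $L$.}
By construction, $\mu_0(a\mid\eta)e^{L(\eta,a)}=\mu_b(a\mid\eta)\prod_{i<b}Z_i$. Hence
\[
\log\mathbb E_0\,e^{L(\eta,a)}=\sum_{i<b}\log Z_i=\sum_{i<b}\big(\alpha\log\bar x_i-D_i\big).
\]
We have $\bar x_i=x_i(\eta)+c_i/m$ and $x_i(\eta)\ge1$, so
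\[
\log\bar x_i\le\log x_i(\eta)+\frac{c_i}m\le\log x_i(\eta)+\frac1b\sum_{k<b}D_k .
\]
Substituting this bound gives $\log\mathbb E_0\,e^{L(\eta,a)}\le L(\eta)-(1-\alpha)\sum_{k<b}D_k\le L(\eta)$.

\paragraph{Step 4: the condition \eqref{eq:action} for $U$.}
All distributions in this step are taken at the fixed history $\eta$. By Jensen's inequality,
\[
\log\mathbb E_0\,e^{U(\eta,a)}\ge\mathbb E_{b-1}\,U(\eta,a)-\KL(\mu_{b-1}\|\mu_0).
\]
In view of \eqref{eq:y}, it suffices to prove that $\KL(\mu_{b-1}\|\mu_0)\le c_{b-1}$.

Let $X=x_i(\eta,\cdot)/\bar x_i$, so that $\mathbb E_iX=1$ and $\mathbb E_iX^\alpha=e^{-D_i}$. With $\beta=2/(b+1)$ we have $\alpha=\beta\cdot\frac\alpha2+(1-\beta)$. H\"older's inequality then gives $e^{-D_i}\le(\mathbb E_iX^{\alpha/2})^\beta$, and so
\[
\sum_a\sqrt{\mu_i(a)\mu_{i+1}(a)}=e^{D_i/2}\,\mathbb E_iX^{\alpha/2}\ge e^{-bD_i/2}.
\]
It follows that $\|\sqrt{\mu_{i+1}}-\sqrt{\mu_i}\|_2^2\le2(1-e^{-bD_i/2})\le bD_i$. By the triangle and Cauchy--Schwarz inequalities,
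\begin{equation}
\label{eq:hellinger}
\|\sqrt{\mu_{b-1}}-\sqrt{\mu_0}\|_2^2\le b^2\sum_{i<b-1}D_i .
\end{equation}

For every $u>0$,
\begin{equation}
\label{eq:scalar}
u^2\log u^2-u^2+1\le\big(3+\max\{0,\log u^2\}\big)(u-1)^2 .
\end{equation}
Indeed, for $u\le1$ the bound $\log u\le u-1$ shows that the left side is at most $(2u+1)(u-1)^2$. For $u\ge1$, write $u^2\log u^2=(u-1)^2\log u^2+2(2u-1)\log u$ and apply the same bound to the second term.

Take $u^2=\mu_{b-1}(a)/\mu_0(a)$ in \eqref{eq:scalar} and average over $\mu_0$. Each ratio $\mu_{i+1}/\mu_i=x_i^\alpha/Z_i$ is at most $1+Y$, so $\log u^2\le b\log(1+Y)$. With \eqref{eq:hellinger} and the assumption on $m$,
\[
\KL(\mu_{b-1}\|\mu_0)\le\big(3+b\log(1+Y)\big)\,b^2\sum_{i<b-1}D_i\le\frac mb\sum_{i<b-1}D_i=c_{b-1}.\qedhere
\]
\end{proof}

\subsection{The Transfer Depth}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the lower bound, take $n=\lceil\log_AH\rceil$ in Theorem~\ref{thm:lower}. Then $1-A^{-n}\ge\gamma$, so every level-$j$ skill loses at least $H\gamma^{(n+1)(j+1)}$ in some state. Requiring this to be at most $\varepsilon H$ gives the claim.

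For the upper bound, write $\tau=h\log A$ and $\delta=1/b$. We construct a sequence of certificates whose widths $\Lambda=B+\tau$ satisfy
\begin{equation}
\label{eq:schedule}
\Lambda\le2,\qquad\tau=\min\{1,\Lambda/(1+\delta)\}.
\end{equation}
We start with $\tau=B=1$ and the constant function $q=\gamma H$. Then $\bar q=\gamma H+1=H$ and the residual is $r$, so this is a level-$1$ certificate.

Under \eqref{eq:schedule} we have $\delta\le B/\tau\le1$, that is,
\[
(H\log A)/b\le HB/h\le H\log A.
\]
By the second inequality, Lemma~\ref{lem:batch} applies with the stated $m$. By the first, $h\psi(B/h)\ge g\tau$. Lemma~\ref{lem:bracket} therefore yields a certificate of width $\Lambda-g\tau$, after enlarging its residual bound if necessary, whose level is higher by $b+2$. We then cool it by Proposition~\ref{prop:certificate}(2) to restore \eqref{eq:schedule}. Call this one round.

While $\Lambda>1+\delta$, each round subtracts $g$ from $\Lambda$. This phase lasts at most $1+1/g$ rounds. Afterwards each round multiplies $\Lambda$ by $1-g/(1+\delta)$. So $\Lambda\le\varepsilon$ after at most
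\[
1+\frac{1+\delta}{g}\log\frac{1+\delta}{\varepsilon}
\]
further rounds. By Proposition~\ref{prop:certificate}(1), the skill of the last certificate loses at most $\varepsilon H$. Proposition~\ref{prop:memory} replaces it by an abstract policy at the cost of two more levels. This proves the explicit bound.

Finally, fix $A$, let $H\to\infty$ and take $b=\lceil\log H\rceil$. Then $bm=O(\log^6H)$, so
\[
\frac{b+2}{g}=\Big(1+O\Big(\frac{\log\log H}{\log H}\Big)\Big)\frac{H}{\log_AH}.
\]
Together with $\log(1/\gamma)=(1+o(1))/H$, this gives \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:values}]
Let $j=J(\varepsilon)$, and let $\pi$ be an abstract policy on $\phi_j$ that loses at most $\varepsilon H$. Two states that share $\phi_{j+1}$ have the same value $v$ under $\pi$, and both of their optimal values lie in $[v,v+\varepsilon H]$. Hence $J'(\varepsilon)\le J(\varepsilon)+1$.

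Conversely, for any $j$, the states $\mathrm{pass}(j+1,1)$ and $\mathrm{fail}(j+1,1)$ of Example~\ref{ex:locks} share $\phi_j$ by Lemma~\ref{lem:locks}. For $n=\lceil\log_AH\rceil$, equation \eqref{eq:gap} shows that their optimal values differ by at least $H\gamma^{1+j(n+1)}$. This gives the lower bound in \eqref{eq:main} for $J'(\varepsilon)$.
\end{proof}

\end{document}
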